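\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\T}{\mathcal T}
\newcommand{\So}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\vp}{\varphi}
\newcommand{\hvp}{\widehat\varphi}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\bt}{\mathbf t}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{document}

\title{How Many Replicates Does Doubly Robust\\ Errors-in-Variables Data Fusion Need?}
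\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a target study with one error-prone measurement per subject and a source study with $k\ge2$ replicates per subject. The studies share a symmetric error distribution that depends on covariates in an unknown way. We ask which target functionals can be estimated when the fit of this distribution is wrong, and how fast the error of the fit propagates for the others. We prove that doubly robust estimation is possible exactly for polynomials in the latent exposure of degree at most $\min(2k+1,2^k-1)$. A third replicate raises this degree from three to seven, but only if the level of the measurements is used together with their differences. We then determine the structure-agnostic minimax rate of every target with a finite atomic spectrum. If the error characteristic function is fitted to uniform accuracy $\eps$ at the target frequencies and the remaining nuisance to accuracy $\delta$, the rate is $n^{-1/2}+\eps\delta+\eps^\kappa$. The last term is absent in the doubly robust case. Otherwise $\kappa=k+1$ for polynomials of degree below $2^k$, $\kappa=k$ for polynomials of higher degree, and $\kappa=\lfloor k/2\rfloor+1$ for every target with a nonzero frequency. The attaining estimators need no bandwidth and yield Wald intervals.
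\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A study that measures an exposure $X$ once, with error $U$, must obtain its knowledge of the error elsewhere. \citet{zhao2026} take it from an external study with two replicates per subject, assuming that the two populations share the distribution of $U$ given covariates $Z$. Their estimator, Fuse-EIV, adds an orthogonal correction to a conditional deconvolution. For polynomial and trigonometric moments its remainder is of order $r_n^2$, where $r_n$ is the largest of the nuisance errors. This guarantee requires the conditional error distribution to be fitted well, however good the other fits are.

For some targets the requirement is unnecessary. Write $\mu_j=\E(U^j\mid Z)$. The second moment of $X$ depends on the error only through $\mu_2$, and half the squared replicate difference $D^2$ is unbiased for $\mu_2$. Reweighting the source subjects is then enough. The fourth moment involves $6\mu_2^2-\mu_4$, whereas $D^4$ has conditional mean $6\mu_2^2+2\mu_4$, and the argument breaks down. Which targets tolerate a wrong fit of the error distribution, and what does each further replicate buy? The question matters when the target study is large and the source is a small substudy with known sampling weights, since the error distribution is then the hardest nuisance to learn.

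\subsection{Related Literature}
When all subjects share one error distribution, two replicates suffice for deconvolution \citep{li1998,delaigle2008} and for all moments of a symmetric error \citep{hall2007}, because information can be pooled across subjects. Without a reliable model for the dependence on $Z$, the relevant quantities must be estimated within a subject. This leads to the degree of a functional in the sense of \citet{halmos1946}, the smallest sample size that allows unbiased estimation. Thresholds of this kind are known for binary trials \citep{tian2017,shirota2026}. In our problem each subject also has an unknown center of symmetry, which creates the second threshold $2^k$.

General conditions for a moment function to be doubly robust are given by \citet{rotnitzky2021}, \citet{chernozhukov2022} and \citet{escanciano2026}. We use the structure-agnostic framework of \citet{balakrishnan2023}, in which only the accuracy of the nuisance fits is assumed. Under mean-square accuracy, \citet{jin2025} obtain the rates $n^{-1/2}+\eps\delta$ and $n^{-1/2}+\eps\delta+\eps^2$ for linear functionals of generalized regressions. These results do not decide our question. The replicate model restricts the observed distribution, so one target has many representations, and a representation that is nonlinear in one regression can be linear in another.

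Orthogonality of higher order was introduced by \citet{mackey2018}. \citet{bonhomme2024} construct it in likelihood models, and \citet{bonhomme2026} construct it from independent copies of the data of each unit. Our correction in Section~\ref{subsec:pairs} applies the latter idea to disjoint pairs of replicates. We show that it is optimal for targets with a nonzero frequency and that, for $k\ge3$, it can be improved for every polynomial. Table~\ref{tab:lit} summarizes the comparison.

\begin{table}[!ht]
\centering\small
\caption{Comparison with the closest results on nuisance error.}\label{tab:lit}
\begin{tabular}{llcc}
\toprule
\textbf{Literature}&\textbf{Setting}&\textbf{Beyond second order}&\textbf{Minimax rate}\\
\midrule
\citet{zhao2026}&Two external replicates&$\times$&$\times$\\
\citet{jin2025}&Generalized regression&$\times$&$\checkmark$\\
\citet{bonhomme2026}&Independent copies&$\checkmark$&$\times$\\
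This paper&$k$ external replicates&$\checkmark$&$\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Approach and Contributions}
The joint characteristic function of the errors is even in each frequency $t_1,\ldots,t_k$, and the exposure enters only through $t_1+\cdots+t_k$. We show that the moment combinations confounded with the exposure are the multiples of one polynomial, the product of all $2^k$ signed sums $\pm t_1\pm\cdots\pm t_k$. This polynomial drives both our estimators and our lower bounds.

There are three contributions. First, we classify the doubly robust targets for every $k$ among all functions of polynomial growth. For any other target no estimator is uniformly consistent, even if the target distribution of the observed data is known.

Second, we find the exact minimax rate for every finite atomic-spectrum target and every $k$. With two replicates, the quadratic remainder of Fuse-EIV cannot be improved except for polynomials of degree at most three. With more replicates it can, by an amount that depends on the spectrum.

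Third, we separate the sources of the gain. We give the thresholds when only replicate differences are kept and when the replicates come from the population of interest. We also show that fitting the error distribution at frequencies absent from the target can almost double the exponent.

\section{Problem Setup and Nuisance Functions}\label{sec:setup}
The target study $\T$ supplies $n_\T$ independent copies of $(W,Z)$, with $W=X+U$. The source study $\So$ supplies $n$ independent copies of $(W^{(1)},\ldots,W^{(k)},Z)$, with $W^{(r)}=X+U^{(r)}$. The samples are independent, $n_\T\asymp n$, and $k\ge2$ is fixed. The covariate $Z$ lies in a unit cube, and $X$ has a conditional density in each study. The distribution of $(X,Z)$ may differ between studies. The estimand is
\[
\tau=\E_\T\{\Psi(X)\},
\]
where $\Psi$ is real and measurable and $|\Psi(x)|\lesssim1+|x|^m$ for an integer $m\ge0$. Functions that agree almost everywhere are identified.

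\begin{assumption}[Transportable symmetric errors]\label{as:model}
In each study, the exposure and the errors are mutually independent given $Z$. Every error has the same conditional density $f(\cdot\mid z)$. This density is symmetric about zero, and its characteristic function $\vp(t,z)$ is positive.
\end{assumption}

For $k=2$ this is the model of \citet{zhao2026}, with the exposure also taken to be conditionally independent of the errors in the source. Section~\ref{subsec:designs} shows what that addition contributes. Their symbol $\vp$ denotes the square of ours.

\begin{definition}[Finite atomic-spectrum target]
The function $\Psi$ is \emph{atomic} if
\[
\Psi(x)=\cL[e^{itx}],\qquad \cL[g]:=\sum_{\nu\in\cF}\sum_{\ell=0}^{m_\nu}a_{\nu\ell}\,g^{(\ell)}(\nu),
\]
for a finite set $\cF=-\cF\subset\mathbb R$ and coefficients with $a_{\nu m_\nu}\ne0$. We then take $m=\max_\nu m_\nu$.
\end{definition}

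Polynomials of degree $m$ correspond to $\cF=\{0\}$. The derivatives of $g$ that appear in $\cL$ form its \emph{jet}. Jets are multiplied by the Leibniz rule, and
$|g|_\Psi:=\sum_{\nu}\sum_{\ell\le m_\nu}|g^{(\ell)}(\nu)|/\ell!$
is a submultiplicative norm on them. Let $\omega$ be the density of the target distribution of $Z$ with respect to its source distribution.

\begin{assumption}[Overlap and moments]\label{as:bounds}
For a fixed integer $M\ge\max(4m,2)$, we have $\omega\le L$ and $\E(|X|^M+|U|^M\mid Z)\le L$ in both studies. If $\Psi$ is atomic, then also $\vp(\nu,z)\ge1/L$ for $\nu\in\cF$.
\end{assumption}

The constant $L$ is fixed and sufficiently large in terms of $(\Psi,k,M)$. Let $\cP$ be the set of distributions satisfying both assumptions. It imposes no smoothness in $z$. For atomic $\Psi$, put $\alpha(t,z)=\omega(z)\E_\T(e^{itW}\mid Z=z)$. Then
\begin{equation}\label{eq:id}
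\tau=\E_\So\,\cL[\alpha(\cdot,Z)/\vp(\cdot,Z)].
\end{equation}

The two nuisances are therefore the jets of $\vp$ and $\alpha$. We treat their fits $\hvp$ and $\ha$ as fixed measurable functions of $z$, as is appropriate after sample splitting. The fits are \emph{admissible} if, for each $z$, $\hvp$ is the jet of a real even function equal to one at the origin, and $|\hvp|_\Psi$, $|1/\hvp|_\Psi$ and $|\ha|_\Psi$ are at most $L$. For $p\in[2,\infty]$, let $\cP(\eps,\delta)$ consist of the members of $\cP$ with
\[
\big\||\hvp-\vp|_\Psi\big\|_p\le\eps,\qquad \big\||\ha-\alpha|_\Psi\big\|_2\le\delta,
\]
where the norms refer to the source distribution of $Z$. The minimax risk is
\[
\mathfrak R_n(\eps,\delta)=\sup_{\text{admissible fits}}\ \inf_{\widetilde\tau}\ \sup_{\cP(\eps,\delta)}\E|\widetilde\tau-\tau|.
\]
The estimator $\widetilde\tau$ may use both samples and the fits. An empty class has risk zero.

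\section{The Proposed Estimator}\label{sec:method}
\subsection{A Corrected Plug-in Estimator}
Let $A$ be a jet computed from one source subject and intended to estimate $1/\vp(\cdot,Z)$. With $\widetilde\E$ denoting a sample average, define
\begin{equation}\label{eq:est}
\widehat\tau=\widetilde\E_\T\,\cL[e^{itW}/\hvp]+\widetilde\E_\So\,\cL[\ha\,(A-1/\hvp)].
\end{equation}
Real parts are understood here and in the next display. By Eq~\eqref{eq:id},
\begin{equation}\label{eq:bias}
\E\widehat\tau-\tau=\E_\So\,\cL\big[(\alpha-\ha)(1/\hvp-1/\vp)\big]+\E_\So\,\cL\big[\ha\,\{\E(A\mid Z)-1/\vp\}\big].
\end{equation}
The first term is a product of the two nuisance errors. We choose $A$ to make the second term as small as the replicates permit.

\subsection{Targets with a Nonzero Frequency}\label{subsec:pairs}
Let $q=\lfloor k/2\rfloor$ and $D_l=W^{(2l-1)}-W^{(2l)}$. The functions $\cos(tD_l)$, $l\le q$, are conditionally independent with mean $\vp^2$. A truncated binomial series gives
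\begin{equation}\label{eq:pairs}
A=\frac1{\hvp}\sum_{j=0}^{q}\binom{-1/2}{j}\prod_{l=1}^{j}\left\{\frac{\cos(tD_l)}{\hvp^2}-1\right\}.
\end{equation}
For $k=2$, Eq~\eqref{eq:est} is then Fuse-EIV without its smoothing multiplier and with a cosine in place of the complex exponential.

\subsection{Polynomial Targets}\label{subsec:poly}
For a polynomial target, a jet is a Taylor polynomial of degree $m$ at zero. Write $\bt=(t_1,\ldots,t_k)$ and
\[
\cE=\mathbb C[t_1^2,\ldots,t_k^2],\qquad N(\bt)=\prod_{\sigma\in\{-1,1\}^k}\sigma^\top\bt\ \in\cE .
\]
We use two algebraic facts from Appendix~\ref{app:alg}. By Lemma~\ref{lem:unbiased}, a linear functional of the Taylor coefficients of $\prod_r\vp(t_r)$ has an unbiased polynomial estimator if it vanishes on the multiples $N\cE$. By Lemma~\ref{lem:key}, $N\cE$ meets $\cE^\circ$ only in zero, where $\cE^\circ$ is the span of the monomials in $\cE$ that omit at least one variable.

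Both subspaces are spanned by homogeneous polynomials, and $N$ has degree $2^k$. We can therefore fix a degree-preserving linear map $\mathsf P:\cE\to\cE$ that annihilates $N\cE$ and is the identity on $\cE^\circ$ and in all degrees below $2^k$. For a function $B$ of $\bt$, define
\[
(\mathsf GB)(t)=\sum_{l=0}^k(-1)^l\binom{k+1}{l+1}B(\underbrace{t,\ldots,t}_{l},0,\ldots,0).
\]
If $g(0)=0$, the binomial theorem gives
\begin{equation}\label{eq:geom}
\mathsf G\prod_{r=1}^k\{1+g(t_r)\}=\sum_{j=0}^k(-g)^j .
\end{equation}
We take $A$ to be the polynomial in the replicates, supplied by Lemma~\ref{lem:unbiased}, for which
\begin{equation}\label{eq:polyA}
\E(A\mid Z)=\frac1{\hvp}\,\mathsf G\mathsf P\prod_{r=1}^k\frac{\vp(t_r,Z)}{\hvp(t_r,Z)} .
\end{equation}
All series are truncated at total degree $m$, so computing $A$ is a finite linear problem.

\begin{remark}
In low degrees one can write down statistics with $\E(A\mid Z)=1/\vp$ directly. For $m\le3$, take $A=1+D_1^2t^2/4$. For $k=3$ and $m\le5$, let $\bar W$ be the replicate mean and take
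\[
A=1+\frac{D_1^2}{4}\,t^2+\frac{D_1^4-81\,\bar W\prod_{r=1}^3(W^{(r)}-\bar W)}{96}\,t^4 .
\]
Indeed, $\bar W\prod_r(W^{(r)}-\bar W)$ has conditional mean $2(\mu_4-3\mu_2^2)/27$, a case of the product-moment formulas of \citet{fisher1930}. The statistic depends on $X$, but its mean does not, because the product of the three residuals is symmetrically distributed.
\end{remark}

\subsection{Application to Regression Models}
Let $H$ be observed in the target, with $(H,X)$ independent of $U$ given $Z$ and with bounded conditional moments. As in \citet{zhao2026}, the moment $\E_\T\{H\Psi(X)\}$ is handled by replacing $e^{itW}$ with $He^{itW}$ in Eq~\eqref{eq:est} and in $\alpha$. Eq~\eqref{eq:bias} is unchanged. The normal equations of a polynomial regression of degree $d$ involve powers of $X$ up to $2d$. By Theorem~\ref{thm:dr} below, all their entries can be estimated doubly robustly if and only if $d\le1$ when $k=2$, and $d\le k$ when $k\ge3$.

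\section{Theoretical Properties}\label{sec:theory}
Throughout, let
\[
d_k=\min(2k+1,\,2^k-1),
\]
so that $d_2=3$ and $d_k=2k+1$ for $k\ge3$. Constants may depend on $\Psi,k,M,L,p$ and the bounds on $n_\T/n$. All proofs are in Appendices~\ref{app:alg}--\ref{app:other}.

\subsection{Minimax Rates for Finite Atomic-Spectrum Targets}

\begin{theorem}[Exact minimax rates]\label{thm:rate}
Let $\Psi$ be atomic and not affine, and let $\kappa$ be given by Table~\ref{tab:kappa}. Uniformly over $n\ge1$ and $\eps,\delta\in[0,1]$,
\[
\mathfrak R_n(\eps,\delta)\asymp
\begin{cases}
n^{-1/2}+\eps\delta,&\kappa=\infty,\\
n^{-1/2}+\eps\delta+\eps^{\min(\kappa,p)},&\kappa<\infty.
\end{cases}
\]
The estimator in Eq~\eqref{eq:est} attains this rate for all admissible fits, without knowledge of $\eps$, $\delta$ or $p$.
\end{theorem}

\begin{table}[!ht]
\centering
\caption{The exponent $\kappa$ with $k$ source replicates.}\label{tab:kappa}
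\begin{tabular}{llccc}
\toprule
\textbf{Target}&$\boldsymbol\kappa$&$k=2$&$k=3$&$k=4$\\
\midrule
Polynomial, $m\le d_k$&$\infty$&$m\le3$&$m\le7$&$m\le9$\\
Polynomial, $d_k<m<2^k$&$k+1$&none&none&$10\le m\le15$\\
Polynomial, $m\ge2^k$&$k$&$m\ge4$&$m\ge8$&$m\ge16$\\
\midrule
Some nonzero frequency&$\lfloor k/2\rfloor+1$&$\kappa=2$&$\kappa=2$&$\kappa=3$\\
\bottomrule
\end{tabular}
\end{table}

When $\kappa$ is finite and $p\ge\kappa$, the parametric rate is attainable if and only if $\eps\delta\lesssim n^{-1/2}$ and $\eps\lesssim n^{-1/(2\kappa)}$. For $\sin x$, a third replicate leaves the requirement $\eps\lesssim n^{-1/4}$ unchanged, and a fourth relaxes it to $n^{-1/6}$. For $x^4$, a third replicate removes it. Finite exponents above two require accuracy in a norm stronger than $L_2$, whereas the first row of the table does not. In all cases, extra replicates improve the rate only when $\delta$ is of smaller order than $\eps$.

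\subsection{Classification of Doubly Robust Targets}
The next result is not restricted to atomic targets. It covers distribution functions and logistic means, for example.

\begin{theorem}[Doubly robust targets]\label{thm:dr}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Psi$ be a polynomial of degree at most $d_k$, and let the fits be admissible. If either $\hvp=\vp$ or $\ha=\alpha$, then $\widehat\tau$ is unbiased and $\E|\widehat\tau-\tau|\le Cn^{-1/2}$, uniformly over $\cP$.
\item[(ii)] Let $\Psi$ be any other function of polynomial growth. There are a density $f_0$ and a distribution $P_0$ such that, for every $\eta>0$,
\[
\inf_{n}\ \inf_{\widetilde\tau}\ \sup\E|\widetilde\tau-\tau|>0 .
\]
The supremum is over the members of $\cP$ with $\omega\equiv1$, with $(W,Z)\sim P_0$ in the target, and with $|f(u\mid z)/f_0(u)-1|\le\eta$ for all $u$ and $z$.
\end{enumerate}
\end{theorem}

In part (ii), $\alpha$ is known exactly at every frequency. No choice of moment function, and no other use of the data, can then compensate for an inconsistent fit of the error distribution.

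\subsection{Inference}
Let $s_\T^2$ and $s_\So^2$ be the sample variances of the two sets of summands in Eq~\eqref{eq:est}.

\begin{corollary}[Wald inference]\label{cor:wald}
Consider a sequence of admissible fits and distributions in $\cP(\eps_n,\delta_n)$ with $\liminf n\operatorname{Var}(\widehat\tau)>0$. Suppose that $\eps_n\delta_n=o(n^{-1/2})$ and, if $\kappa<\infty$, that $\eps_n^{\min(\kappa,p)}=o(n^{-1/2})$. Then
\[
(\widehat\tau-\tau)\big/\big(s_\T^2/n_\T+s_\So^2/n\big)^{1/2}\to N(0,1)\quad\text{in distribution}.
\]
\end{corollary}

\subsection{Other Designs and Auxiliary Frequencies}\label{subsec:designs}

\begin{proposition}[Differences and internal replicates]\label{prop:designs}
\leavevmode
\begin{enumerate}
\item[(i)] If the source records only $Z$ and the differences $W^{(r)}-W^{(1)}$, then Theorem~\ref{thm:dr} holds, for a suitable $A$, with $d_k$ replaced by $3,3,7$ for $k=2,3,4$ and unchanged for $k\ge5$.
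\item[(ii)] Let $\Psi$ be a polynomial of degree $m$. The source functional $\E_\So\{\Psi(X)\}$ has an unbiased estimator with risk $O(n^{-1/2})$ over $\cP$ if $m<2^k$. It has no uniformly consistent estimator if $m\ge2^k$.
\end{enumerate}
\end{proposition}

Thus the number of moments available without fitting the error distribution grows exponentially in $k$ for internal replicates and linearly for borrowed ones. Statistics based on differences remain valid if the source exposure depends on the errors. Eq~\eqref{eq:pairs} is such a statistic, and it has order $q+1$ for polynomial targets as well. Theorem~\ref{thm:rate} therefore holds without that independence when $k=2$, and for every $k$ when the target has a nonzero frequency.

Theorem~\ref{thm:rate} assumes accuracy only at the frequencies of the target, as in \citet{zhao2026}. Accuracy at a few other frequencies has a large effect.

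\begin{proposition}[Auxiliary frequencies]\label{prop:aux}
Let $\Psi(x)$ be $\cos\nu x$ or $\sin\nu x$ with $\nu>0$, and let $J=\lfloor\log_2(k+1)\rfloor$. Suppose that fitted values $\hvp(2^{-j}\nu,z)\in[1/L,L]$, $0\le j\le J$, are within $\eps$ of the truth for all $z$. Then a suitable $A$ gives
\[
\E|\widehat\tau-\tau|\lesssim n^{-1/2}+\eps\delta+\eps^{\,k+1-J}.
\]
Conversely, the minimax risk is at least of order $\eps^k$ even when $\delta=0$ and both $f$ and $\vp$ are known everywhere up to a factor $1\pm\eps$.
\end{proposition}

\section{Discussion}
Two replicates identify the conditional error distribution, but the number of replicates still determines how much an analysis must trust its fit. Polynomial and trigonometric moments behave alike when that fit is accurate. They behave very differently when it is not, and only polynomials can dispense with it.

The results concern rates at fixed $k$. We have not optimized the variance of the correction or studied it numerically. The lower bounds are worst-case over the fits and are attained near Student $t$ errors, so they do not restrict methods that exploit a correct parametric error model or smoothness in $z$. Proposition~\ref{prop:aux} leaves the exponent between $k+1-J$ and $k$ when the whole error distribution is fitted. Its exact value for $k\ge3$ remains open.

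\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Two Algebraic Lemmas}\label{app:alg}
Put $s=t_1+\cdots+t_k$ and
\[
\Pi(\bt,y)=\prod_{\sigma\in\{-1,1\}^k}(y-\sigma^\top\bt),\qquad R(\bt)=\prod_{\sigma:\,\sigma_k=1}\sigma^\top\bt .
\]
The polynomial $\Pi\in\cE[y]$ is monic and even in $y$ and symmetric in $t_1,\ldots,t_k$. It satisfies
\[
\Pi(\bt,s)=0,\qquad\Pi(\bt,0)=N(\bt)=R(\bt)^2,\qquad\Pi(\mathbf 0,y)=y^{2^k}.
\]

\begin{lemma}\label{lem:unbiased}
Let $\Lambda$ be a linear functional on $\cE[y]$ that vanishes on multiples of $\Pi$ and on monomials of total degree above $m$. There is a polynomial $P$ of degree at most $m$, depending linearly on $\Lambda$, such that throughout $\cP$
\[
\E\{P(W^{(1)},\ldots,W^{(k)})\mid X,Z\}=\Lambda\Big[e^{iXy}\prod_r\vp(t_r,Z)\Big].
\]
Here $\Lambda$ acts on the Taylor polynomial of degree $m$.
\end{lemma}

\begin{proof}
The substitution $\mathsf S:\cE[y]\to\mathbb C[\bt]$, $y\mapsto s$, preserves degrees. Suppose that $\mathsf SB=0$. Changing the signs of the $t_r$ shows that $B(\bt,\sigma^\top\bt)=0$ for every $\sigma$. The remainder of $B$ on division by $\Pi$ has degree below $2^k$ in $y$ and has $2^k$ distinct roots in the integral domain $\mathbb C[\bt]$, so it is zero. Hence $\Lambda$ vanishes on the kernel of $\mathsf S$.

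Fix a degree-preserving linear map $\mathsf S^-:\mathbb C[\bt]\to\cE[y]$ with $\mathsf S\mathsf S^-\mathsf S=\mathsf S$. Then $\Lambda\mathsf S^-\mathsf S=\Lambda$. Set $P(\mathbf w)=\Lambda\mathsf S^-[e^{i\mathbf w^\top\bt}]$. The claim follows because the conditional characteristic function of the replicates is $\mathsf S[e^{iXy}\prod_r\vp(t_r,Z)]$.
\end{proof}

\begin{lemma}\label{lem:key}
If $u\in\mathbb C[\bt]$ is divisible by $N$ and $\partial_1\cdots\partial_ku=0$, then $u=0$. In particular, $N\cE\cap\cE^\circ=\{0\}$.
\end{lemma}

\begin{proof}
Write $N=N_k$ and use induction on $k\ge1$. For $k=1$, a constant divisible by $t_1^2$ is zero. For $k\ge2$, the polynomial $v=\partial_ku$ is divisible by $R$, because $u$ is divisible by $R^2$. It is also annihilated by $\partial_1\cdots\partial_{k-1}$.

Fix a numerical value of $t_k$. As a polynomial in the other variables, $R$ has top homogeneous part $N_{k-1}$. If $v(\cdot,t_k)$ were nonzero, its top homogeneous part would be a nonzero multiple of $N_{k-1}$ annihilated by $\partial_1\cdots\partial_{k-1}$, contrary to the induction hypothesis. Thus $v=0$, and $u$ does not depend on $t_k$. Since $u$ vanishes at $t_k=-(t_1+\cdots+t_{k-1})$, it is zero.
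\end{proof}

\section{Upper Bounds}\label{app:upper}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}, Theorem~\ref{thm:dr}(i) and Corollary~\ref{cor:wald}]
The jets $\vp$, $1/\vp$, $\hvp$ and $1/\hvp$ are uniformly bounded. Hence $g=\vp/\hvp-1$ is bounded, and $|g|_\Psi\lesssim|\hvp-\vp|_\Psi$. We show that
\begin{equation}\label{eq:order}
|\E(A\mid Z)-1/\vp|_\Psi\lesssim|g|_\Psi^\kappa,
\end{equation}
with left side zero when $\kappa=\infty$.

Consider Eq~\eqref{eq:pairs}. The polynomial
$(1+u)\sum_{j\le q}\binom{-1/2}j\{(1+u)^2-1\}^j-1$
vanishes to order at least $q+1$ at $u=0$, so it equals $u^{q+1}Q(u)$ for a polynomial $Q$. Conditional independence of the pairs gives $\E(A\mid Z)-1/\vp=g^{q+1}Q(g)/\vp$, which proves Eq~\eqref{eq:order}.

For a polynomial target, apply Lemma~\ref{lem:unbiased} to each Taylor coefficient, of order at most $m$, of
\[
B\mapsto\frac1{\hvp}\,\mathsf G\mathsf P\Big[B(\bt,0)\big/\prod_r\hvp(t_r)\Big].
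\]
These functionals vanish in degrees above $m$. They vanish on multiples of $\Pi$, because every homogeneous component of the bracket then lies in $N\cE$. This yields $A$ satisfying Eq~\eqref{eq:polyA}, with coefficients that are bounded measurable functions of $Z$.

Now $g$ is even, $g(0)=0$, and $\prod_r\{1+g(t_r)\}-\prod_rg(t_r)\in\cE^\circ$. By Eq~\eqref{eq:geom},
\[
\E(A\mid Z)-\frac1\vp=-\frac{(-g)^{k+1}}{\vp}+\frac1{\hvp}\,\mathsf G(\mathsf P-\mathsf I)\prod_{r=1}^kg(t_r).
\]
The first term is $O(|g|_\Psi^{k+1})$. It is the zero jet if $m\le2k+1$, since $g=O(t^2)$. The second term is $O(|g|_\Psi^k)$ and is the zero jet if $m<2^k$. This proves Eq~\eqref{eq:order} in the three polynomial regimes.

By the Cauchy--Schwarz inequality, the first term of Eq~\eqref{eq:bias} is $O(\eps\delta)$. It vanishes if either fit is correct. The second term is zero when $\kappa=\infty$. Otherwise it is $O(\eps^{\min(\kappa,p)})$, by Eq~\eqref{eq:order} and the boundedness of $g$.

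Each summand in Eq~\eqref{eq:est} is bounded by a constant times $1+|W|^m$ or $1+\sum_r|W^{(r)}|^m$, so its fourth moment is bounded. Thus $\operatorname{Var}(\widehat\tau)\lesssim1/n$, which gives the risk bounds. The same moment bound gives Lyapunov's condition and consistency of the sample variances, which proves Corollary~\ref{cor:wald}.
\end{proof}

\section{Lower Bounds}\label{app:lower}
We use the standard device of drawing nuisance values independently on many small covariate cells \citep{robins1997,robins2009,balakrishnan2023}. The work lies in finding mixtures that $k$ replicates cannot distinguish.

\subsection{Reduction to an Identity between Characteristic Functions}
Let $f_0(x)\propto(1+x^2)^{-(M+2)/2}$. This density has $M$ finite moments and is a scale mixture of normal densities. Its characteristic function $\vp_0$ is therefore positive, and it is smooth away from zero. Also $f_0(x-y)\le(1+|y|)^{M+2}f_0(x)$.

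Let $\cA$ be the algebra of real even functions that are the sum of a constant and a smooth function of compact support. Let $\cA_0=\{h\in\cA:h(0)=0\}$. Each $g\in\cA$ is the Fourier transform of a symmetric signed measure $\check g$, and
\[
\|g\|=\int(1+|y|)^{M+2}\,|\check g|(\mathrm dy)
\]
is a finite submultiplicative norm. It bounds $g$ and its first $m$ derivatives, and $|f_0*\check g|\le\|g\|f_0$. Hence, for $h\in\cA_0$ with $\|h\|\le1/2$, the function $\vp_0(1+h)$ is the positive characteristic function of a symmetric density lying between $(1-\|h\|)f_0$ and $(1+\|h\|)f_0$. If $\|h\|\le1/3$, the geometric series shows that $1/(1+h)-1\in\cA_0$ has norm at most $1/2$.

Fix a shift $x_0$. A \emph{state} is a pair $(h,v)\in\cA_0^2$ with $\|h\|\le1/3$ and $\|v\|\le1/2$. It specifies the conditional characteristic functions
\[
\vp_0(1+h),\qquad e^{itx_0}\vp_0/(1+h),\qquad e^{itx_0}\vp_0(1+v)
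\]
of the error, the target exposure and the source exposure, respectively. Let $Z$ be uniform in both studies. Any piecewise constant assignment of states to values of $Z$ gives a member of $\cP$. The target distribution $P_0$ of $(W,Z)$ does not depend on the assignment. The conditional target mean of $\Psi(X)$ is $\cK[1/(1+h)]$, where
\[
\cK[g]=\iint\Psi(x_0+x+y)f_0(x)\,\mathrm dx\,\check g(\mathrm dy)
\]
is a bounded linear functional on $\cA$.

For atomic $\Psi$ we use the fits $\hvp=\vp_0$ and $\ha=e^{itx_0}\vp_0^2$. Then $\ha=\alpha$ and $|\hvp-\vp|_\Psi\lesssim|h|_\Psi\lesssim\|h\|$. Moreover, $\cK[g]=\cL[e^{itx_0}\vp_0g]$ depends only on the jet of $g$, and
\begin{equation}\label{eq:nonzero}
|g|_\Psi\ne0\quad\Longrightarrow\quad\cK[g]\ne0\ \text{ for some }x_0 .
\end{equation}
Indeed, if $g$ vanishes at $\nu$ to order exactly $o\le m_\nu$, the coefficient of $x_0^{m_\nu-o}e^{i\nu x_0}$ in $\cK[g]$ is nonzero.

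A \emph{null relation} is a finite family of $\psi_j\in\cA$, not all zero, and $h_j\in\cA_0$ with $\|h_j\|\le1/3$, such that
\begin{equation}\label{eq:null}
\sum_j\psi_j(t_1+\cdots+t_k)\prod_{r=1}^k\{1+h_j(t_r)\}=0\qquad\text{for all }\bt\in\mathbb R^k .
\end{equation}
Its \emph{gap} is $\Delta=\big|\sum_j\psi_j(0)\,\cK[1/(1+h_j)]\big|\big/\sum_j\|\psi_j\|$.

\begin{lemma}\label{lem:reduce}
Fix a null relation and a covariate set of measure $\gamma>0$. Consider the distributions that use states of the form $(h_j,v)$ on this set and the state $(0,0)$ elsewhere. For all sample sizes, every estimator has maximum risk at least $\gamma\Delta/9$ over these distributions.
\end{lemma}

\begin{proof}
Assume that $\Delta>0$ and discard any $\psi_j$ equal to zero. With $c_j=4\|\psi_j\|$ and $v_j=\{\psi_j-\psi_j(0)\}/c_j$, we have $\|v_j\|\le1/2$ and
$\psi_j=c_j(1+v_j)+\{\psi_j(0)-c_j\}$.
Give weight $c_j$ to the state $(h_j,v_j)$ and weight $\psi_j(0)-c_j$ to $(h_j,0)$. The absolute weights sum to at most $9\sum_j\|\psi_j\|$. The signed weights sum to zero, by Eq~\eqref{eq:null} at $\bt=\mathbf0$.

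Normalizing the positive and the negative weights gives two probability distributions on states. Multiplying Eq~\eqref{eq:null} by $e^{isx_0}\vp_0(s)\prod_r\vp_0(t_r)$ shows that they induce the same distribution of the replicate vector. Their means of $\cK[1/(1+h)]$ differ by at least $2\Delta/9$.

Divide the given set and its complement into $n_c$ cells of equal measure each. Define two priors by drawing states independently on the cells of the set, from one distribution or the other. With probability $1-O(n^2/n_c)$, the covariates of all subjects fall in distinct cells. On this event the two prior mixtures of the data agree, since their densities factor over subjects. Their total variation distance therefore tends to zero as $n_c\to\infty$.

Under each prior, $\tau$ has variance $O(1/n_c)$, and the prior means differ by at least $2\gamma\Delta/9$. By the triangle inequality, the two Bayes risks of any estimator sum to at least $2\gamma\Delta/9-o(1)$. Let $n_c\to\infty$.
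\end{proof}

\subsection{Three Null Relations}

\begin{lemma}\label{lem:relations}
In each case below there is a shift $x_0$ and, for every sufficiently small $\rho>0$, a null relation with the stated properties.
\begin{enumerate}
\item[(a)] If $\Psi$ is not a polynomial of degree at most $2k+1$, then $\|h_j\|\lesssim\rho$ and $\Delta\gtrsim\rho^{k+1}$.
\item[(b)] If $\Psi$ is atomic and not a polynomial of degree below $2^k$, then $\|h_j\|\lesssim\rho$ and $\Delta\gtrsim\rho^{k}$.
\item[(c)] If $\Psi$ is atomic and not a polynomial, then $|h_j|_\Psi\lesssim\rho$ and $\Delta\gtrsim\rho^{q+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For atomic $\Psi$, let $b\in\cA$ have compact support and equal one near $\cF\cup\{0\}$. Let $\lambda_0,\ldots,\lambda_k$ be the Lagrange polynomials for the nodes $0,\ldots,k$. Every polynomial $Q$ of degree at most $k$ satisfies
\begin{equation}\label{eq:lagrange}
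Q(1)=\sum_{l=0}^k\lambda_l(1/\rho)\,Q(l\rho),\qquad\text{and}\qquad|\lambda_l(1/\rho)|\lesssim\rho^{-k}\quad(0<\rho\le1).
\end{equation}

(a) For $h\in\cA_0$, take $h_j=j\rho h$ and $\psi_j\equiv(-1)^j\binom{k+1}j$, $0\le j\le k+1$. Eq~\eqref{eq:null} holds because a difference of order $k+1$ annihilates polynomials of degree $k$. By the geometric series, the sum in the numerator of $\Delta$ is
\[
(k+1)!\,\rho^{k+1}\cK[h^{k+1}]+O(\rho^{k+2}).
\]
It remains to find $x_0$ and $h$ with $\cK[h^{k+1}]\ne0$.

Suppose there are none. Let $g\in\cA$ have compact support away from zero. Put $g_1=g/\vp_0\in\cA_0$, and choose $g_2\in\cA_0$ equal to one on the support of $g$. The coefficient of $u$ in $\cK[(g_2+ug_1)^{k+1}]$ is $(k+1)\cK[g_1]=(k+1)(\Psi*\check g)(x_0)$. So $\Psi*\check g\equiv0$ for every such $g$. The Fourier transform of the tempered distribution $\Psi$ is then supported at zero, and $\Psi$ is a polynomial. By hypothesis its degree is at least $2k+2$. Taking $h=t^2b$ now contradicts Eq~\eqref{eq:nonzero}.

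(b) Let $V$ be the real span of $t^{2l}b(t)$, $0\le l\le2^{k-1}$. The products $\prod_ru(t_r)$ with $u\in V$ and $u(0)=1$ span the symmetric tensors in $V^{\otimes k}$. This follows from polarization, since a homogeneous polynomial on $V$ that vanishes on $\{u(0)=1\}$ is zero. Apply this fact to each coefficient of $\Pi(\bt,y)\prod_rb(t_r)$ as a polynomial in $y^2$. We obtain finitely many $g_j\in\cA_0$ and $\psi_j\in\cA$ with
\begin{equation}\label{eq:normid}
\sum_j\psi_j(y)\prod_r\{1+g_j(t_r)\}=b(y)\,\Pi(\bt,y)\prod_rb(t_r).
\end{equation}
The right side vanishes at $y=s$. By Eq~\eqref{eq:lagrange}, the functions $h_{jl}=l\rho g_j$ and $\psi_{jl}=\lambda_l(1/\rho)\psi_j$ form a null relation. The denominator of its gap is $O(\rho^{-k})$.

Expand $\cK[1/(1+ug_j)]$ in $u$ to order $k$ and apply Eq~\eqref{eq:lagrange} to the Taylor polynomial. By Eqs~\eqref{eq:geom} and~\eqref{eq:normid}, the sum in the numerator is
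\[
\sum_j\psi_j(0)\,\cK\Big[\sum_{l=0}^k(-g_j)^l\Big]+O(\rho)=\cK\Big[\mathsf G\Big\{N\prod_rb(t_r)\Big\}\Big]+O(\rho)=\cK[b\,\mathsf GN]+O(\rho).
\]
At a point with $l$ coordinates equal to one and the others zero, $N=R^2$ is zero for even $l$ and positive for odd $l$. Therefore $\mathsf GN=-c\,t^{2^k}$ with $c>0$. The jet of $t^{2^k}b$ is nonzero by hypothesis, and Eq~\eqref{eq:nonzero} completes the proof.

(c) The additive group generated by $\cF$ is free abelian of positive rank, so it has a nontrivial homomorphism $\chi$ into $\{-1,1\}$. Let $\cF_\pm=\{\nu\in\cF\cup\{0\}:\chi(\nu)=\pm1\}$. Both sets are symmetric, $0\in\cF_+$, and $\cF_-$ is nonempty. A sum of $k$ elements of $\cF\cup\{0\}$, an odd number of which lie in $\cF_-$, is nonzero. Choose $\eta>0$ such that all these sums have absolute value at least $2\eta$.

Choose $b_\pm\in\cA$ equal to one near $\cF_\pm$, with disjoint supports within distance $\eta/k$ of $\cF_\pm$. Choose $\psi\in\cA$ supported in $(-\eta,\eta)$ with $\psi(0)=1$. In the expansion of
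\[
\psi(s)\prod_r\{b_+(t_r)+y\,b_-(t_r)\},
\]
every term with an odd number of factors $b_-$ vanishes identically. The expression is thus a polynomial of degree at most $q$ in $y^2$. It is annihilated by the weights $w_j=(-1)^j\binom{q+1}j$ at the points $y_j=(1+j\rho)^{1/2}$, $0\le j\le q+1$.

The function $g=b_++b_--1\in\cA_0$ has zero jet, and $b_++yb_-=1+(y-1)b_-+g$. Fix $\rho_0\in(0,1]$ with $k\rho_0\|g\|\le1/6$. By Eq~\eqref{eq:lagrange},
\[
h_{jl}=(y_j-1)b_-+l\rho_0g,\qquad\psi_{jl}=w_j\lambda_l(1/\rho_0)\psi
\]
form a null relation for small $\rho$, and $|h_{jl}|_\Psi\lesssim\rho$. The denominator of its gap does not depend on $\rho$. We have $\cK[1/(1+h_{jl})]=\cK[b_+]+\cK[b_-]/y_j$ and $\sum_l\lambda_l\equiv1$. The numerator is therefore
\[
|\cK[b_-]|\,\Big|\sum_jw_j(1+j\rho)^{-1/2}\Big|\asymp|\cK[b_-]|\,\rho^{q+1}.
\]
By Eq~\eqref{eq:nonzero}, $\cK[b_-]\ne0$ for some $x_0$.
\end{proof}

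\subsection{Completion of the Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:dr}(ii)]
Case (a) or (b) of Lemma~\ref{lem:relations} applies. Fix $\rho$ so small that all $\|h_j\|\le\eta$, and use Lemma~\ref{lem:reduce} with $\gamma=1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
It suffices to bound the risk below by each term separately. In what follows, $c>0$ is a small constant.

\emph{The term $\eps^{\min(\kappa,p)}$.} Use cases (a), (b) and (c) of Lemma~\ref{lem:relations} for the second, third and fourth rows of Table~\ref{tab:kappa}. If $\kappa\le p$, take $\rho=c\eps$ and $\gamma=1$. If $p<\kappa$, take $\rho=c$ and $\gamma=\eps^p$. The distributions in Lemma~\ref{lem:reduce} then lie in $\cP(\eps,0)$, and $\gamma\Delta\gtrsim\eps^{\min(\kappa,p)}$.

\emph{The term $\eps\delta$.} Since $\Psi$ is not affine, $h=t^2b$ has a nonzero jet. Choose $x_0$ with $\cK[h]\ne0$. Divide the cube into $n_c$ equal cells and halve each one. Let $\zeta(z)$ be $1$ on one half and $-1$ on the other, with the order chosen uniformly and independently across cells. Use the state $(c\eps\zeta(z)h,0)$ and a uniform source covariate. Let $\omega=1+c\delta\zeta$ under one prior and $\omega=1-c\delta\zeta$ under the other.

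All these distributions lie in $\cP(\eps,\delta)$. A single subject from either study has the same mixture distribution under both priors. Under each prior $\tau$ is constant, and the two values differ by
\[
c\delta\,\big|\cK[1/(1+c\eps h)]-\cK[1/(1-c\eps h)]\big|\asymp\eps\delta .
\]
The cell argument of Lemma~\ref{lem:reduce} gives the bound.

\emph{The term $n^{-1/2}$.} As a function of $x_0$, $\cK[1]$ has second derivative $-\cK[t^2b]$ and so is not constant. Use the state $(0,0)$ on the two halves of the cube with two shifts that give different values of $\cK[1]$. Take exact fits. Compare a uniform covariate in both studies with one that has density $1\pm cn^{-1/2}$ on the two halves in both studies. Both distributions lie in $\cP(0,0)$. The Kullback--Leibler divergence between the data distributions is $O(c^2)$, and the values of $\tau$ differ by a nonzero multiple of $n^{-1/2}$. Le Cam's two-point inequality completes the proof.
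\end{proof}

\section{Proofs for Section~\ref{subsec:designs}}\label{app:other}
\begin{proof}[Proof of Proposition~\ref{prop:designs}]
(i) For $m\le3$, use $A=1+D_1^2t^2/4$. Now let $m\le\min(2k+1,2^{k-1}-1)$. An element of $\cE$ that vanishes on $\{s=0\}$ vanishes on every hyperplane $\{\sigma^\top\bt=0\}$, so it is divisible by $R$. Restriction to $\{s=0\}$ is therefore injective on $\cE$ in degrees up to $m$. The restriction of $\prod_r\vp(t_r)$ is the joint characteristic function of the differences. Hence the jet $1/\vp=\mathsf G\prod_r\vp(t_r)$ is a fixed linear combination of their conditional moments of order at most $m$. This gives an unbiased $A$, and Appendix~\ref{app:upper} applies.

The converse follows from Theorem~\ref{thm:dr}(ii), except for polynomials of degree at least $2^{k-1}$ when $k=3,4$. For these $k$, $R$ is symmetric and even in each variable. Indeed, $R^2$ has these properties and $R=1$ at every signed coordinate vector. As in Lemma~\ref{lem:relations}(b), write $R\prod_rb(t_r)=\sum_j\psi_j\prod_r\{1+g_j(t_r)\}$, now with constants $\psi_j$. This vanishes on $\{s=0\}$, which is all that Lemma~\ref{lem:reduce} needs when only differences are observed.

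The proof of Lemma~\ref{lem:relations}(b) gives a positive gap provided that $\mathsf GR\ne0$. We have $R(1,1,1)=-3$ for $k=3$ and $R(1,1,1,0)=9$ for $k=4$. Thus $\mathsf GR=-3t^4$ and $\mathsf GR=-55t^8$, respectively.

(ii) If $m<2^k$, the functional $\Lambda[B]=\cL[B(\mathbf0,\cdot)]$ vanishes on multiples of $\Pi$. Lemma~\ref{lem:unbiased} gives a polynomial with conditional mean $\Psi(X)$, and we take its sample average. If $m\ge2^k$, use the priors of Lemma~\ref{lem:reduce} for the relation in Lemma~\ref{lem:relations}(b). In state $(h,v)$ the conditional source mean of $\Psi(X)$ is $\cK[1+v]$. The prior means of the source functional thus differ by a nonzero multiple of $\cK[\sum_j\psi_j]$. By Eq~\eqref{eq:normid} at $\bt=\mathbf0$, this is $\cK[t^{2^k}b]\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}]
The lower bound follows from Lemmas~\ref{lem:reduce} and~\ref{lem:relations}(b) with $\rho=c\eps$ and $\gamma=1$.

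For the upper bound, put $y_j=\vp(2^{-j}\nu,Z)/\hvp(2^{-j}\nu,Z)$. If $\sum_rt_r=0$, then $\cos(\sum_rt_rW^{(r)})$ has conditional mean $\prod_r\vp(t_r,Z)$. A monomial of degree at most $k$ in the $y_j$ therefore has a bounded unbiased estimator if its frequencies can be given signs that sum to zero. Call such a monomial balanced.

Even powers of $y_0$ are balanced. For $j\ge1$, let $\pi_j=y_1\cdots y_{j-1}y_j^2$. The product of $\pi_j$ with any monomial in $y_0,\ldots,y_{j-1},y_j^2$ is also balanced. To see this, note that a positive even number of copies of $2^{-j}\nu$ can be signed to total either zero or $2^{-(j-1)}\nu$. Choose the option that makes the number of copies of $2^{-(j-1)}\nu$ even, and repeat down to the frequency $\nu$. The factor $y_1\cdots y_{j-1}$ keeps each intermediate count positive.

We construct linear combinations $P_j$ of balanced monomials in $y_0,\ldots,y_j$, of degree at most $k$, such that $e_j=1/y_0-P_j$ vanishes at $(1,\ldots,1)$ to order
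\[
o_j\ge k+1-j-(k+1)2^{-j-1}.
\]
For $j=0$, the binomial series of Section~\ref{subsec:pairs} gives $o_0=q+1\ge(k+1)/2$. Given $P_{j-1}$, expand $e_{j-1}/\pi_j$ in powers of $y_0-1,\ldots,y_{j-1}-1$ and $y_j^2-1$. Each term has some degree $l\ge o_{j-1}$ in the first group and some degree $a$ in the last variable. Form $P_j$ by adding to $P_{j-1}$ the product of $\pi_j$ with all terms that satisfy $l+2a\le k-j-1$. The omitted terms have order $l+a\ge(k-j+o_{j-1})/2$, which gives the stated bound on $o_j$.

Since $(k+1)2^{-J-1}<1$ and $o_J$ is an integer, $o_J\ge k+1-J$. The function $y_0e_J$ is a polynomial, the $y_j$ are bounded, and $y_0$ is bounded away from zero. Hence $|e_J|\lesssim\eps^{k+1-J}$. Let $A(\pm\nu)$ be the unbiased estimator of $P_J$ divided by $\hvp(\nu,Z)$, and apply Eq~\eqref{eq:bias} and the variance bound of Appendix~\ref{app:upper}.
\end{proof}

\end{document}
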